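# HOW MANY LOCALLY DOMINANT NON-NEGATIVE SOURCES FIT IN A FREQUENCY BAND?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The convex analysis criterion of Chan, Ma, Chi and Wang separates non-negative sources when each source has a pixel at which it alone is active. It was motivated by magnetic resonance images, which are band-limited. We ask how many such sources a band can hold. Consider $D$-dimensional periodic images with a large symmetric convex band. If the sources are non-negative everywhere, the answer is asymptotically $1/(D+1)$ sources per frequency, whereas the classical Fejér kernels give $2^{-D}$. If non-negativity is imposed only on a grid oversampled by a large integer factor $\beta$, the answer depends on the dynamic range $R$ of the sources. The rate $1/(D+1)$ cannot be exceeded asymptotically while $R=o(\beta)$. For bandwidths that are large powers of two, this rate can be approached with bounded $R$, and rate 1 can be approached with $R=O(\beta^2)$. For cubic bands and $D\ge2$, the condition $R=o(\beta)$ is sharp.

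**Index Terms:** Blind separation, Non-negative sources, Local dominance, Band-limited images, Hermite interpolation

## 1. INTRODUCTION

Blind source separation (BSS) of non-negative signals does not require statistical independence. Chan *et al.* [1], [2] showed that the sources are the extreme points of a convex set built from the observations, provided that each source is *locally dominant*, meaning that it is the only active source at some pixel. Their motivating application is magnetic resonance imaging (MRI). An MRI image is synthesized from finitely many spatial frequencies, which limits how many sources can vanish together. So how many frequencies does a locally dominant source cost?

Without non-negativity the cost is one frequency, as in Landau's density theory [3]. With non-negativity, Fejér kernels cost two frequencies in one dimension. This is the familiar doubling of bandwidth for non-negative Nyquist pulses [4]. Their tensor products cost $2^D$ frequencies in dimension $D$, and we know of no better earlier construction of everywhere non-negative sources. The same factor arises when sums of squares are used to prescribe the zeros of a non-negative polynomial [5]. Polynomials with many more zeros exist [6], [7], but a large zero set does not by itself provide local dominance.

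This paper shows that the true cost of an everywhere non-negative source is asymptotically $D+1$ frequencies. The converse holds for every placement of the sources. We then treat the sampled model of [1], in which only pixel values must be non-negative. There the cost stays at $D+1$ over a wide interval of dynamic ranges, and it falls towards one when the dynamic range is of the order of the squared oversampling factor.

## 2. SYSTEM MODEL

The field of view is $\mathbb T^D=(\mathbb R/2\pi\mathbb Z)^D$. Fix a nonempty open convex set $K=-K\subseteq(-1,1)^D$, and let

$$\Omega_n=\mathbb Z^D\cap nK,\qquad |\Omega_n|=\mathrm{vol}(K)\,n^D+O(n^{D-1}).\tag{1}$$

The band is *cubic* if $K=(-1,1)^D$. Let $\mathcal B_n$ be the space of real trigonometric polynomials with frequencies in $\Omega_n$. The pixels form a uniform grid with $2\beta n$ points per axis, where the integer $\beta\ge2$ is the oversampling factor. The sources $s_1,\dots,s_N$ satisfy the following assumptions, the first two of which come from [1]:

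**(A1)** $s_i(t)\ge0$ at every pixel $t$.

**(A2)** Each source has a *pure pixel* $\ell_i$, at which $s_i(\ell_i)>0$ and $s_j(\ell_i)=0$ for all $j\ne i$.

**(B)** (Band limitation) $s_i\in\mathcal B_n$.

Regard the sources as vectors of $L=(2\beta n)^D$ samples. The criterion of [1] rests on the identity

$$\mathrm{aff}\{s_1,\dots,s_N\}\cap\mathbb R_+^L=\mathrm{conv}\{s_1,\dots,s_N\},\tag{2}$$

which follows from (A1) and (A2). For $N\ge2$ linearly independent non-negative sources, (A2) is also necessary (cf. [8]). Indeed, if $s_i$ has no pure pixel, then $(\sum_{j\ne i}s_j-\eta s_i)/(N-1-\eta)$ violates (2) for small $\eta>0$. Our upper bounds therefore limit the criterion itself.

The *rate* of a family of sources is $N/|\Omega_n|$, which is at most 1. Its *dynamic range* is

$$R=\max_{\text{pixels }t}\ \sum_{i=1}^N\frac{s_i(t)}{s_i(\ell_i)}\ \ge1.\tag{3}$$

This is the largest factor by which the peak of a mixture can exceed its peak over the pure pixels. Sources that sum to one have $R=1$.

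## 3. THE NUMBER OF SOURCES IN A BAND

We begin with two interpolation facts. The upper bounds come next, followed by the constructions and the main theorem. Proofs are in Section 7, except for the constructions of Section 4.

### 3.1. Some Basic Concepts of Hermite Interpolation

A finite set $\Gamma\subset\mathbb T^D$ is *free* for $\mathcal B_n$ if the map

$$J_\Gamma:\ f\mapsto\big(f(z),\nabla f(z)\big)_{z\in\Gamma}$$

is surjective on $\mathcal B_n$. For ordinary polynomials, freeness of generic sets is the subject of the Alexander–Hirschowitz theorem [9]. We need only the following form of a bound of Laface, Massarenti and Rischter [10], whose short proof we include.

**Lemma 1.** *If $(D+1)\nu\le|\Omega_m|-(2m-1)^{D-1}$, then the $\nu$-tuples that are free for $\mathcal B_m$ are dense in $(\mathbb T^D)^\nu$.*

Call $\Gamma$ *flexible* for $\mathcal B_n$ if the following holds for any two distinct points $y,y'$, in $\Gamma$ or not: an element of $\mathcal B_n$ can be given arbitrary third-order Taylor polynomials at $y$ and $y'$, together with arbitrary values and gradients on $\Gamma\setminus\{y,y'\}$. Flexible sets are free.

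Fix an integer $\kappa$ with $[-1,1]^D\subseteq\kappa\overline K$. For a cubic band take $\kappa=1$.

**Lemma 2.** *If $n>4\kappa$ and $\Gamma$ is free for $\mathcal B_{n-4\kappa}$, then $\Gamma$ is flexible for $\mathcal B_n$.*

### 3.2. Upper Bounds

A non-negative function has zero gradient at each of its zeros, which suggests a cost of $D+1$ per source. This count is not a proof, because the gradient conditions can be highly dependent at special points. Moreover, on a grid the gradients need not vanish. Both difficulties are removed by modulating the sources.

**Proposition 1.** *Under* (A1), (A2) *and* (B),

$$(D+1)N\le|\Omega_n|+Dk(2n-1)^{D-1},\qquad k=\left\lfloor\frac{2\pi DnR}{\beta}\right\rfloor+1.\tag{4}$$

*If the sources are non-negative on all of $\mathbb T^D$, then (4) holds with $k=1$, and the $\ell_i$ may be arbitrary points.*

For comparison, consider the Fejér kernel

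$$F_r(t)=\prod_{a=1}^D\left(\frac{\sin(rt_a/2)}{r\sin(t_a/2)}\right)^2.\tag{5}$$

Its frequencies lie in $(-r,r)^D$. It equals 1 at the origin and vanishes at the other points of $(2\pi/r)\mathbb Z^D$. Its $r^D$ translates by these points sum to one. Thus a cubic band holds $n^D$ sources with $R=1$, a rate tending to $2^{-D}$. The next proposition shows that this is optimal in three familiar situations.

**Proposition 2.** *Assume* (A1), (A2) *and* (B).

1. *$N\le Rn^D$. In particular, $N\le n^D$ for sources that sum to one.*
2. *$N\le n^D$ if each source is a sum of squared moduli of trigonometric polynomials with frequencies in $\{0,\dots,n-1\}^D$.*
3. *$N\le n$ if $D=1$ and $R\le\beta^2/30$.*

### 3.3. Wells, Replication, and the Main Theorem

Call $p$ a *well* on $\Gamma$ if $p\ge0$ on $\mathbb T^D$, the zero set of $p$ is exactly $\Gamma$, and the Hessian of $p$ is positive definite on $\Gamma$. A large multiple of a well can cancel the negative part of an interpolating function. This device goes back to Hilbert; see [11], [5]. For $m>4\kappa$, put

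$$\nu_m=\left\lfloor\frac{|\Omega_{m-4\kappa}|-(2m-8\kappa-1)^{D-1}}{D+1}\right\rfloor=\frac{|\Omega_m|}{D+1}+O(m^{D-1}).\tag{6}$$

From now on $m$ is large enough that $\nu_m\ge1$.

**Lemma 3.** (i) *Let $p\in\mathcal B_m$ be a well on a free set $\Gamma$. For all sufficiently small displacements $\Gamma'$ of $\Gamma$, there are wells $p'\in\mathcal B_m$ on $\Gamma'$. They satisfy $p'\to p$ as $\Gamma'\to\Gamma$, and $p'(t)\ge c\,\mathrm{dist}(t,\Gamma')^2$ with a fixed $c>0$.*

(ii) *Some flexible set of $\nu_m$ points carries a well in $\mathcal B_m$.*

Wells yield three kinds of sampled sources.

**Lemma 4.** *Fix $m$. For every sufficiently large even $g$, the space $\mathcal B_m$ contains the following families, which satisfy* (A1) *and* (A2) *on the grid with $g$ points per axis:*

- **A.** *$\nu_m$ sources, non-negative on all of $\mathbb T^D$, with $R=O(1)$;*
- **B.** *$\frac12(2m-2)^D$ sources with $R=O(g)$, if the band is cubic and $m$ is even;*
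- **C.** *$(D+1)\nu_m$ sources with $R=O(g^2)$.*

The constants in Lemma 4 depend on $m$. The next lemma enlarges the band without increasing them.

**Lemma 5.** *Suppose that $N$ sources in $\mathcal B_m$ satisfy* (A1) *and* (A2) *on the grid with $g$ points per axis. For every integer $r\ge1$, there are then $r^DN$ such sources in $\mathcal B_{r(m+\kappa)}$ on the grid with $rg$ points per axis, with the same dynamic range.*

Together, these results answer our question.

**Theorem 1. (Number of locally dominant sources)** *Fix $D$ and $K$.*

(a) *The largest number of sources in $\mathcal B_n$ that are non-negative on $\mathbb T^D$ and satisfy* (A2) *at some points of $\mathbb T^D$ is*

$$\frac{|\Omega_n|}{D+1}+O(n^{D-1}).$$

(b) *There is a constant $c_K$ such that every family satisfying* (A1), (A2) *and* (B) *obeys*

$$\frac{N}{|\Omega_n|}\le\frac1{D+1}+c_K\left(\frac1n+\frac R\beta\right).$$

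(c) *For every $\varepsilon>0$ there are a power of two $m_0$ and constants $\beta_0,R_0$ with the following property. For every multiple $n$ of $m_0$ and every integer $\beta\ge\beta_0$, there are families satisfying* (A1), (A2) *and* (B) *with*

- *rate at least $\frac1{D+1}-\varepsilon$ and $R\le R_0$;*
- *rate at least $\frac12-\varepsilon$ and $R\le R_0\beta$, if the band is cubic;*
- *rate at least $1-\varepsilon$ and $R\le R_0\beta^2$.*

Thus the best rate tends to $1/(D+1)$ when $n\to\infty$ through powers of two and the allowed dynamic range satisfies $1\ll R\ll\beta$. For cubic bands and $D\ge2$, this regime ends at $R$ of order $\beta$. For $D=1$ and $K=(-1,1)$, Proposition 2 shows that it lasts until $R$ is of order $\beta^2$.

## 4. CONSTRUCTION OF THE SOURCES

This section proves Lemma 4. The bandwidth $m$ is fixed, and the pixel spacing $h=2\pi/g$ tends to zero. Constants, including those denoted by $c>0$, do not depend on $h$. Since $\mathcal B_m$ has finite dimension, an $O(\cdot)$ bound on one of its elements also bounds the derivatives.

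In each case we choose a set $\Lambda$ of pixels and write $\delta(t)=\mathrm{dist}(t,\Lambda)$. We find $p_h\in\mathcal B_m$ and $q_\ell\in\mathcal B_m$, $\ell\in\Lambda$, with the following properties, where $\theta=0,1,2$ in Cases A, B, C respectively:

**(P)** $p_h=O(1)$, $p_h=0$ on $\Lambda$, and $p_h(t)\ge c\,\delta(t)^2$ at every pixel.

**(Q)** $q_\ell=O(h^{-\theta})$, $q_\ell(\ell)=1$, $q_\ell=0$ on $\Lambda\setminus\{\ell\}$, and $q_\ell(t)\ge-O(h^{-\theta})\,\delta(t)^2$ at every pixel.

For a large constant $A$, the sources

$$s_\ell=q_\ell+Ah^{-\theta}p_h\tag{7}$$

then satisfy (A1) and (A2), with $R=O(h^{-\theta})$.

**Case A: zeros moved onto pixels.** Take the well of Lemma 3(ii), and move each zero to a nearest pixel to obtain $\Lambda$. Lemma 3(i) gives (P). The maps $J_\Lambda$ converge to a surjective map, so they have uniformly bounded right inverses. Hence there are $q_\ell=O(1)$ with the required values and with zero gradients on $\Lambda$. Taylor's formula gives (Q). Both inequalities hold on the whole torus.

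For the other two cases we need a test for (P). Let $p$ be a well on $\Gamma$ with Hessians $H_z$, and let $p_h=p+O(h)$ vanish on

$$\Lambda=\bigcup_{z\in\Gamma}(o_z+hT_z).$$

Here $o_z=z+O(h)$ is a pixel, and $T_z\subset\mathbb Z^D$ is a fixed nonempty finite set. For $v\in\mathbb Z^D$, Taylor's formula gives

$$h^{-2}p_h(o_z+hv)=Q_{z,h}(v)+O(h|v|^3),\tag{8}$$

where

$$Q_{z,h}(v)=\tfrac12v^TH_zv+h^{-1}\nabla p_h(o_z)^Tv+h^{-2}p_h(o_z).$$

Then (P) holds provided that

$$Q_{z,h}(v)\ge c(1+|v|^2)\quad\text{for all }v\in\mathbb Z^D\setminus T_z.\tag{9}$$

Indeed, (9) absorbs the error in (8) when $h|v|$ is below a small constant, and $\delta(o_z+hv)^2=O(h^2(1+|v|^2))$. Outside these neighborhoods of $\Gamma$, the function $p_h$ is bounded below by a positive constant.

**Case B: zeros in special position.** Let $m'=m-1$, which is odd, and take

$$p(t)=1-\prod_{a=1}^D\cos(m't_a).$$

This is a well on the set $\Gamma$ of points $\pi u/m'$ with $u\in\mathbb Z^D$ and $\sum_a u_a$ even. There are $\frac12(2m')^D$ such points, and $H_z=m'^2I$. Values on $\Gamma$ can be prescribed arbitrarily in $\mathcal B_m$, since $\Omega_m$ contains every residue modulo $2m'$.

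Let $o_z$ be the pixel nearest to $z$, and let $T_z=\{0\}$. Write $z=o_z+he_z$. Because $g$ is even, the coordinates of $z/h$ are multiples of $1/m'$. Because $m'$ is odd, it follows that

$$\|e_z\|_\infty\le\tfrac12-\tfrac1{2m'}.$$

By continuity, there are $q_\ell=O(1)$ with the required values on $\Lambda$. They satisfy $q_\ell(t)\ge-O(\delta(t))$. Every pixel outside $\Lambda$ has $\delta(t)\ge h$, so (Q) holds with $\theta=1$.

Set $p_h=p-\sum_{\ell\in\Lambda}p(\ell)q_\ell=p+O(h^2)$. This function vanishes on $\Lambda$, and $\nabla p_h(o_z)=-hm'^2e_z+O(h^2)$. For integer $v$ we have $\|v\|_1\le|v|^2$, and so

$$Q_{z,h}(v)=m'^2\big(\tfrac12|v|^2-e_z^Tv\big)+O(h|v|)\ge\big(\tfrac{m'}2-O(h)\big)|v|^2 .$$

This proves (9).

**Case C: each zero split into $D+1$ pixels.** In one dimension, a double zero can be replaced by zeros at two adjacent pixels, as in Gale's evenness condition for cyclic polytopes. In higher dimensions we replace it by a Delaunay simplex of the Hessian.

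*Step 1. Choose the simplices.* Let $H$ be positive definite, and take a vertex of the Voronoi cell of $\mathbb Z^D$ in the $H$-norm. Its nearest lattice points form a set $T$ that affinely spans $\mathbb R^D$. Hence there is an affine function $\lambda$ such that

$$Q(v)=\tfrac12v^THv+\lambda(v)$$

vanishes on $T$ and is positive on $\mathbb Z^D\setminus T$.

For almost every $H$ we have $|T|=D+1$, a classical fact [12]. To check it, suppose that $T$ contains an affine basis $v_0,\dots,v_D$ and another point $v=\sum_k\alpha_kv_k$, with $\sum_k\alpha_k=1$. Then $H$ is orthogonal to $vv^T-\sum_k\alpha_kv_kv_k^T$. If this matrix were zero, every quadratic polynomial $f$ would satisfy $f(v)=\sum_k\alpha_kf(v_k)$. Squared barycentric coordinates would then give $\alpha_k^2=\alpha_k$, making $v$ one of the $v_k$. So the exceptional $H$ lie in countably many hyperplanes.

Now take $p$ and $\Gamma$ from Lemma 3(ii). Small perturbations of $p$ within $\ker J_\Gamma$ are still wells on $\Gamma$. By flexibility, the Hessian at each $z\in\Gamma$ maps $\ker J_\Gamma$ onto the symmetric matrices. We may therefore assume that no $H_z$ is exceptional. This gives a simplex $T_z$ and a quadratic $Q_z$ for each $z$.

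*Step 2. Interpolate on the clusters.* Let $o_z$ be a pixel nearest to $z$. For $f\in\mathcal B_m$, take the affine interpolant of $f$ on each cluster $o_z+hT_z$. Let $J_hf$ list the values at $o_z$ and the gradients of these interpolants. Then $J_h=J_\Gamma+O(h)$, so $J_h$ is surjective and its pseudoinverse $J_h^+$ is bounded.

Prescribing the values 0 and 1 on the clusters requires data of size $O(1/h)$. We thus obtain $q_\ell=O(1/h)$. At every pixel,

$$q_\ell(t)\ge-O(h^{-1})\,\delta(t)\ge-O(h^{-2})\,\delta(t)^2,$$

which gives (Q) with $\theta=2$.

*Step 3. Adjust the well.* Put $p_h=p-J_h^+J_hp=p+O(h)$, which vanishes on $\Lambda$. By (8), the affine function $Q_{z,h}-Q_z$ is $O(h)$ on the affine basis $T_z$. Its coefficients are therefore $O(h)$. Since $Q_z(v)\ge c(1+|v|^2)$ on $\mathbb Z^D\setminus T_z$, (9) follows. This completes the proof of Lemma 4.

## 5. EXAMPLES

Table 1 evaluates (6) and Proposition 1 for cubic bands and everywhere non-negative sources.

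| $D$ | $n$ | Frequencies | Fejér kernels | Achievable, $\nu_n$ | Upper bound |
|---|---|---|---|---|---|
| 2 | 64 | 16,129 | 4,096 | 4,680 | 5,461 |
| 2 | 128 | 65,025 | 16,384 | 20,254 | 21,845 |
| 3 | 64 | 2,048,383 | 262,144 | 417,749 | 524,192 |

**Table 1.** Bounds on the number of locally dominant sources.

For a hexagonal band, rate $1/3$ is approached in closed form. Let $r$ be odd, put $(\tau_1,\tau_2,\tau_3)=(t_1,t_2,-t_1-t_2)$, and define

$$s(t)=\prod_{a=1}^3\frac{\sin(r\tau_a/2)}{r\sin(\tau_a/2)}+\frac12\sum_{a=1}^3\sin^2(r\tau_a/2).\tag{10}$$

The product is the periodic counterpart of the Fourier transform of the three-direction box spline [13]. The frequencies of $s$ satisfy $|\xi_1|,|\xi_2|,|\xi_1-\xi_2|\le r$, and this hexagon has $3r^2+3r+1$ lattice points. Also $s(0)=1$, and $s$ vanishes at the other points of $(2\pi/r)\mathbb Z^2$.

To see that $s\ge0$, suppose that the product is negative. Then some $\tau_a$ is farther than $2\pi/r$ from $2\pi\mathbb Z$. Since the three sum to zero, another one, $\tau_b$, is farther than $\pi/r$. Both corresponding denominators have modulus at least 1, and the third factor has modulus at most 1. So the product is at least $-|\sin(r\tau_a/2)\sin(r\tau_b/2)|$, and the second term of (10) compensates for it. The translates of $s$ therefore give $r^2$ locally dominant sources.

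## 6. CONCLUSIONS AND FUTURE WORKS

In a large symmetric convex band, an everywhere non-negative, locally dominant source costs $D+1$ frequencies. On a finely oversampled grid, a lower cost requires a dynamic range at least proportional to the oversampling factor. A cost near one is possible when the range is proportional to the square of that factor.

Two matters are not settled here. For $D\ge2$, we have not determined the best rate when $\beta\ll R\ll\beta^2$. Case B suggests a link with the largest number of isolated zeros of a non-negative polynomial [7]. Also, Lemma 3 is an existence argument, and it gives no explicit dependence of $R_0$ and $\beta_0$ on $\varepsilon$.

## 7. APPENDIX

**Proof of Lemma 1.** Choose $w\in\mathbb R^D$ such that the numbers $w^T\xi$, $\xi\in\Omega_m$, are distinct. Write $\sigma(B)=\sum_{\xi\in B}\xi$. An affine hyperplane contains at most $(2m-1)^{D-1}$ points of $\Omega_m$. We can therefore choose disjoint affine bases $B_1,\dots,B_\nu\subset\Omega_m$ in turn, with $B_j$ maximizing $w^T\sigma(B)$ among the affine bases disjoint from the earlier ones. Each maximizer is unique, because a matroid with distinct weights has a unique heaviest basis.

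Form the square matrix whose columns are indexed by $\xi\in\bigcup_jB_j$ and whose $j$th block of rows has entries $e^{\mathrm i\xi^Tz_j}(1,\xi^T)^T$. By Laplace expansion, its determinant is a sum over ordered partitions $(B_1',\dots,B_\nu')$ into affine bases. Each term is a nonzero multiple of $\exp(\mathrm i\sum_j\sigma(B_j')^Tz_j)$.

If $\sigma(B_j')=\sigma(B_j)$ for all $j$, uniqueness gives $B_1'=B_1$, then $B_2'=B_2$, and so on. This term therefore does not cancel. The determinant is a nonzero trigonometric polynomial, so it is nonzero on a dense set. On that set, the value and gradient functionals are independent on the complexification of $\mathcal B_m$, and hence on $\mathcal B_m$. ∎

**Proof of Lemma 2.** The function

$$\rho_y(t)=\Big(\sum_{a=1}^D\big(1-\cos(t_a-y_a)\big)\Big)^2$$

has degree 2 in each variable. It vanishes to order four at $y$ and nowhere else. Trigonometric polynomials of degree 2 in each variable realize every third-order Taylor polynomial at a point, by taking products of univariate Hermite interpolants. Hence, for suitable $u,u'$ of that degree, $w=\rho_{y'}u+\rho_yu'$ has the required Taylor polynomials at $y$ and $y'$.

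Adding $\rho_y\rho_{y'}f$, with $f\in\mathcal B_{n-4\kappa}$, does not change them. By freeness, $f$ can be chosen to give the required values and gradients on $\Gamma\setminus\{y,y'\}$. All frequencies lie in $\Omega_{n-4\kappa}+\{-4,\dots,4\}^D\subseteq\Omega_n$. ∎

**Proof of Proposition 1.** Scale the sources so that $s_i(\ell_i)=1$, and let $h=\pi/(\beta n)$ be the pixel spacing. Let $u$ be the sum of any subset of the sources, restricted to an axis-parallel line through a pixel. Put $f=u-R/2$, so that $|f|\le R/2$ at the pixels of this line.

A maximum point of $|f|$ is a critical point within $h/2$ of a pixel. Bernstein's inequality $\|f''\|_\infty\le n^2\|f\|_\infty$ therefore gives

$$\|f\|_\infty\le\frac R2+\frac{\pi^2}{8\beta^2}\|f\|_\infty .$$

As $\beta\ge2$, we get $\|f\|_\infty\le R$. If $u$ vanishes at a pixel $\ell$, then Taylor's formula and $u(\ell\pm h)\ge0$ now give

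$$\|u''\|_\infty\le n^2R,\qquad|u'(\ell)|\le hn^2R/2.\tag{11}$$

Fix $i$ and a coordinate $b$. Group the sources $j\ne i$ according to the sign of $\partial_bs_j(\ell_i)$, and apply (11) to both groups. This yields

$$\sum_{j\ne i}|\partial_bs_j(\ell_i)|\le\frac{\pi nR}{\beta}.\tag{12}$$

Define the $DN$ modulated sources

$$f_{j,a}(t)=s_j(t)\big(e^{\mathrm ik(t_a-\ell_{j,a})}-1\big).$$

Consider the square matrix with entry $\partial_bf_{j,a}(\ell_i)$ in row $(i,b)$ and column $(j,a)$. Its diagonal blocks, where $j=i$, equal $\mathrm ikI$. Each entry with $j\ne i$ has modulus at most $2|\partial_bs_j(\ell_i)|$. By (12), the off-diagonal entries in any row have total modulus at most $2\pi DnR/\beta<k$. The matrix is strictly diagonally dominant, so the $f_{j,a}$ are linearly independent.

Every $f_{j,a}$ vanishes at all pure pixels, whereas $[s_j(\ell_i)]$ is the identity matrix. Hence the $(D+1)N$ functions $s_j$ and $f_{j,a}$ are linearly independent. Their frequencies lie in the union of $\Omega_n$ and its $D$ translates by $k$ along the axes. By convexity, each translate adds at most $k$ points on each of at most $(2n-1)^{D-1}$ lines. This proves (4).

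For everywhere non-negative sources, the left side of (12) is zero, so $k=1$ suffices. ∎

**Proof of Proposition 2.** Again scale the sources so that $s_i(\ell_i)=1$.

1. The mean of $s_i$ equals its average over the $n^D$ pixels of $\ell_i+(2\pi/n)\mathbb Z^D$, so it is at least $n^{-D}$. The means add up to at most $R$.

2. For each $i$, select a polynomial in the representation of $s_i$ that is nonzero at $\ell_i$. It vanishes at all other pure pixels. These $N$ polynomials are independent in a space of dimension $n^D$.

3. If two pure pixels were within distance $2h$, then (11) would give $1\le3h^2n^2R=3\pi^2R/\beta^2<1$. So the intervals $[\ell_j-h,\ell_j+h]$ are disjoint. For $j\ne1$, the source $s_1$ vanishes at the center of this interval and is non-negative at both ends. It therefore has at least two zeros there, counted with multiplicity. Its degree is at most $n-1$, so $2(N-1)\le2(n-1)$. ∎

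**Proof of Lemma 3.** (i) For $\Gamma'$ near $\Gamma$, the map $J_{\Gamma'}$ is surjective. Put $p'=p-J_{\Gamma'}^+J_{\Gamma'}p$. Then $p'$ and $\nabla p'$ vanish on $\Gamma'$, and $p'\to p$. On fixed small balls around the points of $\Gamma$, the Hessian of $p'$ is uniformly positive definite. Outside these balls, $p'$ is uniformly positive. Both claims follow.

(ii) Start with $\Gamma=\emptyset$, which is flexible by Lemma 2, and with $p=1$. We show below that a well on a flexible set $\Gamma$ can be replaced by a well on $\Gamma\cup\{y\}$ for some $y\notin\Gamma$. The larger set is free, by flexibility of $\Gamma$. If it has at most $\nu_m$ points, Lemmas 1 and 2 make it flexible after an arbitrarily small displacement. By (i), it still carries a well. Induction then proves (ii).

Let $E=\ker J_\Gamma$. On $E$, consider the linear functionals

$$\phi_y(q)=\frac{q(y)}{p(y)}\quad(y\notin\Gamma),\qquad\psi_{z,u}(q)=\frac{u^T\nabla^2q(z)u}{u^T\nabla^2p(z)u}\quad(z\in\Gamma),$$

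where $u$ is a unit vector taken up to sign. By flexibility, these functionals are all distinct. They form a compact set, since $\phi_y\to\psi_{z,u}$ when $y\to z$ with limiting direction $u$.

Let $\mu(q)$ be the maximum of all these functionals. Let $\mu_0(q)$ be the maximum of the $\psi_{z,u}$ alone, with $\mu_0=-\infty$ if $\Gamma$ is empty. The convex function $\mu$ is differentiable almost everywhere, and every maximizing functional is a subgradient. So for almost every $q$ the maximizer is unique. Call such a $q$ *simple*.

We claim that the open set $U=\{q\in E:\mu_0(q)<\mu(q)\}$ is nonempty. Take a simple $q$. If its maximizer is some $\phi_y$, then $q\in U$. Otherwise the maximizer is some $\psi_{z,u}$. In that case $w=\mu(q)p-q$ is non-negative, its Hessian is positive definite on $\Gamma\setminus\{z\}$, and $u^T\nabla^2w(z)u=0$. Non-negativity then forces $w(z+\tau u)=O(\tau^4)$.

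By flexibility, there is an $f\in E$ whose third-order Taylor polynomial at $z$ is $(u^T(t-z))^3$. For small $\eta>0$, all Hessians of $w+\eta f$ on $\Gamma$ are positive semidefinite. Yet $w+\eta f$ is negative at $z+\tau u$ for small $\tau<0$. Thus

$$\mu_0(-w-\eta f)\le0<\mu(-w-\eta f),$$

and the claim is proved.

Now choose a simple $q\in U$, with maximizer $\phi_y$. Then $w=\mu(q)p-q$ is non-negative, vanishes exactly on $\Gamma\cup\{y\}$, and has positive definite Hessians on $\Gamma$. Choose $f\in E$ with third-order Taylor polynomial $|t-y|^2$ at $y$, and consider $w+\eta f$ for small $\eta>0$. Near $y$, both terms are non-negative and $f$ has a positive definite Hessian. Near $\Gamma$, the Hessian of the sum remains positive definite. Elsewhere, $w$ is bounded below by a positive constant. Hence $w+\eta f$ is a well on $\Gamma\cup\{y\}$. ∎

**Proof of Lemma 5.** Scale the sources so that $s_i(\ell_i)=1$. For each of the $r^D$ solutions $y\in\mathbb T^D$ of $ry=\ell_i$, put

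$$s_{i,y}(t)=s_i(rt)\,F_r(t-y).$$

The frequencies lie in $rmK+r[-1,1]^D\subseteq r(m+\kappa)K$. The map $t\mapsto rt$ sends the new grid onto the old one, so (A1) holds.

Each $y$ is a pixel of the new grid. At this pixel, the first factor vanishes for every other index $i$, and the second factor vanishes for every other solution with the same $i$. This gives (A2), with $s_{i,y}(y)=1$. Finally, $\sum_ys_{i,y}(t)=s_i(rt)$, so the dynamic range is unchanged. ∎

**Proof of Theorem 1.** Part (a) follows from Proposition 1 with $k=1$, together with (6) and family A of Lemma 4 with $m=n$. Part (b) follows from (4) and (1).

For (c), take a large power of two $m_0$ and set $m=m_0-2\kappa$, which is even. Given $n=rm_0$, apply Lemma 4 with $g=2\beta m_0$, and then apply Lemma 5. The resulting sources lie in $\mathcal B_n$, and their grid has $2\beta n$ points per axis. By (1) and (6), the three rates differ from $1/(D+1)$, $1/2$ and $1$ by $O(1/m_0)$, uniformly in $r$.

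Fix $m_0$ so that these errors are below $\varepsilon$. Lemma 4 then applies for all $\beta\ge\beta_0$. It gives dynamic ranges $O(1)$, $O(\beta)$ and $O(\beta^2)$, with constants independent of $n$ and $\beta$. ∎
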